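# The Exact Convergence Radius of the Kou–Li–Wang Class of Equation Solvers under a Center Condition, and Larger Radii under ω-Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of the Kou–Li–Wang family of third and fourth order solvers, which has a real parameter $\theta$. Sharma, Argyros, Parhi and Sunanda obtained a convergence ball in Banach spaces from three conditions on the first derivative. We keep only the center condition and determine, for every $\theta$, the exact worst-case one-step error and the exact convergence radius over the class of real Banach spaces. Every larger ball contains a 2-cycle for some smooth finite-dimensional equation. Under all three conditions we obtain a radius that is never smaller than the earlier one, and is strictly larger when the modulus $\omega$ is strictly increasing. For Lipschitz derivatives with equal center and full constants, this radius is at least 75% of the best possible one for every $\theta$, and at least 95% for $\theta\le0$. For the same Lipschitz class on the real line, we find the exact radius when $\theta\le1/4$ or $\theta\ge2$.

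**Keywords:** nonlinear equation; Jarratt-type method; local convergence; optimal radius; center condition; periodic orbit

## 1. Introduction

We consider the approximation of a solution $\alpha^*$ of

$$F(s)=0,\tag{1}$$

where $F:O\subseteq X_1\to X_2$ is Fréchet differentiable, $X_1,X_2$ are Banach spaces, and $O$ is open and convex. A local convergence theorem provides a ball of safe starting points around $\alpha^*$. For Newton's method, the largest such ball is known under Lipschitz and related conditions [3–5].

Less is known for multipoint methods of Jarratt type [6]. Convergence balls under conditions on $F'$ alone are given in [7–9], and convergence orders under conditions on three derivatives in [10,11]. To our knowledge, none of these radii has been shown to be optimal.

The family of Kou, Li and Wang [2] is

$$\begin{aligned}u_n&=F'(s_n)^{-1}F(s_n),\qquad t_n=s_n-\tfrac23u_n,\qquad B_n=F'(s_n)^{-1}\big(F'(t_n)-F'(s_n)\big),\\ s_{n+1}&=s_n-\big(I-\tfrac34B_n+\tfrac9{16}\theta B_n^2\big)u_n,\qquad\theta\in\mathbb R.\end{aligned}\tag{2}$$

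For smooth scalar equations its order is at least three, and it is four when $\theta=2$. The closest earlier result is Theorem 1 of Sharma, Argyros, Parhi and Sunanda [1]. It assumes that $F(\alpha^*)=0$, that $F'(\alpha^*)$ has a bounded inverse, and that

$$\|F'(\alpha^*)^{-1}(F'(s)-F'(\alpha^*))\|\le\omega_0(\|s-\alpha^*\|),\tag{C0}$$
$$\|F'(\alpha^*)^{-1}(F'(s)-F'(t))\|\le\omega(\|s-t\|),\tag{C1}$$
$$\|F'(\alpha^*)^{-1}F'(s)\|\le V(\|s-\alpha^*\|).\tag{C2}$$

Its proof estimates the Newton error and the correction terms in (2) separately, so the cancellation between them is lost. We retain this cancellation and obtain the following results.

* Condition (C0) alone gives convergence in a ball of explicit radius $R_0$ (Theorem 1). Over all real Banach spaces, neither $R_0$ nor the one-step error bound can be improved, for any $\omega_0$ and $\theta$ (Theorem 2).
* Conditions (C0)–(C2) give a radius $R\ge R_0$ that improves the radius of [1] (Theorem 1 and Proposition 1). For equal Hölder moduli $\omega_0=\omega$, the leading error constant is sharp (Proposition 2).
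* For $\omega_0(y)=\omega(y)=Ly$, the radius $R$ is at least $3/4$ of the optimal one. On the real line we find the optimal radius for $\theta\le1/4$ and $\theta\ge2$ (Theorem 3).

We do not determine the exact radius under (C1) in general Banach spaces.

Several ingredients come from earlier work. The separation of $\omega_0$ from $\omega$ follows Argyros [12], and proving optimality by a 2-cycle goes back to the theory of Newton's method [4,5]. Strange fixed points of (2) on quadratic polynomials were studied in [1]; see also [13]. Our quadrature estimate is of a classical type [14]. Shift operators on an $\ell_1$ space of words and logarithmic cut-offs are standard tools.

Section 2 contains the convergence analysis. Section 3 derives the optimality statements from the dynamics of the family. Section 4 gives numerical comparisons.

## 2. Local Convergence Analysis of the Family

Let $\mathcal B(\alpha^*,\rho)$ denote the open ball. The functions $\omega_0,\omega,V:[0,\infty)\to[0,\infty)$ are continuous and non-decreasing, with $\omega_0(0)=\omega(0)=0$. As in [1], we assume that $\omega_0(y)=1$ has a smallest positive solution $D_0$. Put $c=9\theta/16$ and, for $0\le a<1$ and $b\ge0$,

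$$M(a,b)=\sum_{k\ge1}\Big|1-\frac{3k}4+c\binom k2\Big|a^k+b\sum_{k\ge0}(k+1)\Big|ck-\frac34\Big|a^k+\frac{|c|\,b^2}{(1-a)^3}.$$

For $y\in[0,D_0)$ define

$$a=\omega_0(y),\quad m=\int_0^1\omega_0(\tau y)\,d\tau,\quad\nu_0=\frac{a+m}{1-a},\quad b=\omega_0\Big(\frac{1+2\nu_0}3\,y\Big),$$
$$\mathcal E_0(y)=m+(1+m)M(a,b).\tag{3}$$

For a word $w$ in two letters $\mathsf n,\mathsf q$, let $k(w)$ and $j(w)$ count the letters $\mathsf n$ and $\mathsf q$. Let $w(N,Q)$ be the product obtained by substituting operators $N,Q$ for the letters. With $k=k(w)$, set

$$c_w=\begin{cases}1-\frac{3k}4+c\binom k2,&j(w)=0,\\ ck-\frac34,&j(w)=1,\\ c,&j(w)=2,\\0,&j(w)\ge3.\end{cases}$$

**Lemma 1.** *Let $\|N\|\le a<1$ and $\|Q\|\le b$. Put $G=(I-N)^{-1}$, $B=G(N+Q)$ and $W=(I-\frac34B+cB^2)G$. Then*

$$W=I+\sum_{w\ne\emptyset}c_w\,w(N,Q),\qquad\sum_{w\neq\emptyset}|c_w|a^{k(w)}b^{j(w)}=M(a,b).$$

*In particular, $\|W-I\|\le M(a,b)$.*

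**Proof.** Expand $G=\sum_kN^k$. The coefficient of $w$ in $B^iG$ is the number of ways to mark $i$ letters of $w$ so that every $\mathsf q$ is marked. For $i=0,1,2$, these numbers are $1,k,\binom k2$ if $j(w)=0$. They are $0,1,k$ if $j(w)=1$, and $0,0,1$ if $j(w)=2$. They vanish if $j(w)\ge3$. This gives $c_w$. There are $\binom{k+j}{j}$ words with given $k$ and $j$, which gives the second identity. □

**Lemma 2.** *The equation $\mathcal E_0(y)=1$ has a unique solution $R_0\in(0,D_0)$. We have $\mathcal E_0<1$ and $\nu_0<1$ on $[0,R_0)$, and $\mathcal E_0>1$ on $(R_0,D_0)$.*

**Proof.** The function $\mathcal E_0$ is continuous and vanishes where $\omega_0$ does. Elsewhere it is strictly increasing, because $m'=(a-m)/y>0$.

Lemma 1 with the scalars $N=a$, $Q=-a$ gives $M(a,a)\ge a/(1-a)$. If $\nu_0\ge1$, then $b\ge a$, and so

$$\mathcal E_0\ge m+\frac{(1+m)a}{1-a}=\nu_0.$$

Since $\nu_0\to\infty$ as $y\to D_0$, all the claims follow. □

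To use (C1) and (C2) as well, we define further functions on $[0,D_0)$. Let $\mu=\int_0^1\omega(\tau y)d\tau$ and $\bar V=\int_0^1V(\tau y)d\tau$, and put

$$\nu=\min\Big\{\nu_0,\frac\mu{1-a}\Big\},\qquad\upsilon=\min\Big\{1+\nu,\frac{\bar V}{1-a}\Big\},\qquad\delta=\omega\big(\tfrac23\nu y\big),$$
$$\beta=\frac{\min\{\omega(\frac23\upsilon y),\ a+\omega_0(\frac{1+2\nu}3y)\}}{1-a},\qquad\Gamma=\Big(\int_0^{1/4}+\int_0^{1/3}+\int_0^{5/12}\Big)\omega(\tau y)\,d\tau,$$
$$\zeta_0=\min\Big\{\nu+\tfrac34\beta\upsilon,\ \frac{\Gamma+\frac34\delta\upsilon+\frac34\omega(\frac23y)\nu}{1-a}\Big\},$$
$$\zeta_1=\min\Big\{\zeta_0+\tfrac9{16}\beta^2\upsilon,\ \frac{\Gamma+\frac34\delta}{1-a}+\tfrac34\beta\zeta_0\Big\}.$$

Let $\eta$ be the point of $[0,1]$ nearest to $\theta$. Set

$$\mathcal E=\min\big\{\mathcal E_0,\ (1-\eta)\zeta_0+\eta\zeta_1+\tfrac9{16}|\theta-\eta|\beta^2\upsilon\big\},$$
$$R=\sup\{y\in[0,D_0):\nu(y)<1,\ \mathcal E(y)<1\}.$$

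All these functions are continuous and non-decreasing, and $R\ge R_0$. Condition (C2) is optional, since (C0) implies it with $V=1+\omega_0$. We use this $V$ when no other is specified.

**Theorem 1.** *Let $\theta\in\mathbb R$, let $F(\alpha^*)=0$, and let $F'(\alpha^*)$ have a bounded inverse. Write $e_n=\|s_n-\alpha^*\|$.*

*(a) Suppose that (C0) holds on $\mathcal B(\alpha^*,R_0)\subseteq O$. For every $s_0$ in this ball, the iteration (2) is well defined, stays in the ball and converges to $\alpha^*$. Moreover,*

$$\|t_n-\alpha^*\|\le\frac{1+2\nu_0(e_n)}3\,e_n\le e_n,\qquad e_{n+1}\le\mathcal E_0(e_n)\,e_n.$$

*(b) If (C0)–(C2) hold on $\mathcal B(\alpha^*,R)\subseteq O$, the same conclusions hold with $R,\nu,\mathcal E$ in place of $R_0,\nu_0,\mathcal E_0$.*

*(c) If (C0) holds on $O$ and $\int_0^1\omega_0(\tau y)d\tau<1$, then $\alpha^*$ is the only solution of (1) in $O$ within distance $y$ of $\alpha^*$.*

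**Proof.** Replacing $F$ by $F'(\alpha^*)^{-1}F(\alpha^*+\cdot)$, we may assume that $\alpha^*=0$ and $F'(0)=I$. Consider one step $s\mapsto s_+$ with $\|s\|=r$, and evaluate all scalar functions at $r$.

(a) Write $F'(s)=I-N$ and $F(s)=s+e$. By (C0) and the mean value inequality,

$$\|N\|\le a<1,\qquad\|e\|\le mr.\tag{4}$$

Hence $G=F'(s)^{-1}$ exists and $\|G\|\le1/(1-a)$. The Newton error $v=s-u=-G(Ns+e)$ satisfies $\|v\|\le\nu_0r$. Also

$$t=\tfrac13s+\tfrac23v,\tag{5}$$

which gives the bound on $t$. By Lemma 2, $t$ lies in the ball. Therefore $F'(t)=I+Q$ with $\|Q\|\le b$. In the notation of Lemma 1,

$$s_+=s-W(s+e)=-e-(W-I)(s+e).\tag{6}$$

Thus $\|s_+\|\le\mathcal E_0(r)r$. Induction gives $e_n\le\mathcal E_0(e_0)^ne_0\to0$.

(b) We also have $v=G\int_0^1(F'(s)-F'(\tau s))s\,d\tau$ and $u=G\int_0^1F'(\tau s)s\,d\tau$. Hence $\|v\|\le\nu r$ and $\|u\|\le\upsilon r$. By (5), $t$ is in the ball and $\|B\|\le\beta$. The bound $\|s_+\|\le\mathcal E_0(r)r$ follows as in (a).

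Put

$$D=F'(t)-F'(s/3),\qquad P=F'(s)-F'(s/3).$$

Then $B=G(D-P)$, $\|D\|\le\delta$ and $\|P\|\le\omega(\frac23r)$. The error of the two-point Radau rule for $F(s)=\int_0^1F'(\tau s)s\,d\tau$ is

$$\begin{aligned}\xi&=\tfrac34F'(s/3)s+\tfrac14F'(s)s-F(s)\\&=\int_0^{3/4}\big(F'(s/3)-F'(\tau s)\big)s\,d\tau+\int_{3/4}^1\big(F'(s)-F'(\tau s)\big)s\,d\tau.\end{aligned}$$

By (C1), $\|\xi\|\le\Gamma r$.

Let $z_0=v+\frac34Bu$ and $z_1=z_0-\frac9{16}B^2u$ be the new iterates for $\theta=0$ and $\theta=1$. Using $F'(s)v=F'(s)s-F(s)$ and $Pu=Ps-Pv$, we obtain

$$z_0=G\big(\xi+\tfrac34Du+\tfrac34Pv\big).\tag{7}$$

Since $\frac9{16}B^2u=\frac34B(z_0-v)$, the term $Pv$ cancels in $z_1$:

$$z_1=z_0+\tfrac34G(D-P)v-\tfrac34Bz_0=G\big(\xi+\tfrac34Ds\big)-\tfrac34Bz_0.\tag{8}$$

The definitions of $z_0,z_1$, together with (7) and (8), give $\|z_i\|\le\zeta_ir$ for $i=0,1$. Finally,

$$s_+=(1-\eta)z_0+\eta z_1-\tfrac9{16}(\theta-\eta)B^2u.$$

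Hence $\|s_+\|\le\mathcal E(r)r$, and induction completes the proof of (b).

(c) The second estimate in (4) gives $\|F(s)\|\ge(1-m)\|s\|>0$ for $0<\|s\|\le y$. □

The radius $R_S$ of [1] is the smallest positive solution of $\max\{J_1,J_2\}=1$, where

$$J_1=\frac{\mu+\bar V/3}{1-a},\qquad\hat\beta=\frac{\omega((1+J_1)y)}{1-a},\qquad J_2=\frac{\mu+\frac34\hat\beta\,(1+\frac34|\theta|\hat\beta)\bar V}{1-a}.$$

It is defined when $V(0)<3$.

**Proposition 1.** *Under (C0)–(C2), we have $\frac{1+2\nu}3\le J_1$ and $\mathcal E\le J_2$. Hence $R\ge R_S$, and $R>R_S$ if $\omega$ is strictly increasing.*

**Proof.** Condition (C2) at $\alpha^*$ gives $\bar V\ge1$, so $J_1\ge\nu+\frac13$. Thus $\frac23\upsilon<1+J_1$ and $\beta\le\hat\beta$. The first entries of the minima defining $\zeta_0,\zeta_1$, and the identity $\eta+|\theta-\eta|=|\theta|$, give

$$\mathcal E\le\nu+\tfrac34\beta\big(1+\tfrac34|\theta|\beta\big)\upsilon\le J_2.$$

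If $\omega$ is strictly increasing, then $\beta<\hat\beta$ for $y>0$. In that case $\nu(R_S)<1$ and $\mathcal E(R_S)<1$, and continuity gives $R>R_S$. □

**Corollary 1.** *Let $\omega_0(y)=L_0y$ and $\omega(y)=Ly$, with $L_0,L>0$. Let $x_\theta$ be the positive root of $\Psi_\theta(x)=1$, where*

$$\Psi_\theta(x)=\tfrac{25}{72}x+x^2(2+x)+|\theta|x^2(1+x)^3-\tfrac{119}{72}\eta\,x^2(1+x).$$

*Then*

$$R\ge\max\Big\{R_0,\ \frac{2x_\theta}{L+2x_\theta L_0}\Big\}.$$

**Proof.** Put $x=Ly/(2(1-L_0y))$. Then $\nu\le x$, $\upsilon\le1+x$, $\beta\le\frac43x(1+x)$ and $\Gamma/(1-a)=\frac{25}{72}x$. Hence

$$\zeta_0\le\Psi_0(x),\qquad\zeta_1\le\tfrac{25}{72}x+x^2+x(1+x)\Psi_0(x)=\Psi_1(x).$$

It follows that

$$\mathcal E\le(1-\eta)\Psi_0(x)+\eta\Psi_1(x)+|\theta-\eta|x^2(1+x)^3=\Psi_\theta(x).$$

This polynomial has non-negative coefficients and exceeds $1$ at $x=1$. So $x_\theta<1$, and $x<x_\theta$ implies $\nu<1$ and $\mathcal E<1$. □

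For fixed $L_0$, the earlier radius satisfies $R_S<4/(3L)\to0$ as $L\to\infty$. The radius $R_0$ does not depend on $L$.

## 3. Dynamics of the Family and Optimality of the Radii

Let $\Phi$ denote the iteration map of (2). In this section $\alpha^*=0$ and $F'(0)=I$.

### 3.1. Superattracting Cycles under the Center Condition

Under (C0), the derivatives at finitely many points can be prescribed independently.

**Lemma 3.** *Let $X$ be a finite-dimensional real normed space and $0<\lambda<1$. Let $F_0\in C^\infty(X,X)$ satisfy $\|F_0'(x)-I\|\le\lambda\omega_0(\|x\|)$ on $X$. Let $x_1,\dots,x_l$ be distinct points with $\omega_0(\|x_i\|)>0$. Let $A_i$ be linear maps with $\|A_i-I\|\le\lambda\omega_0(\|x_i\|)$, and let $H_i:X\times X\to X$ be symmetric bilinear maps.*

*Then there is $F\in C^\infty(X,X)$ such that $\|F'(x)-I\|\le\omega_0(\|x\|)$ on $X$ and*

$$F(x_i)=F_0(x_i),\qquad F'(x_i)=A_i,\qquad F''(x_i)=H_i.$$

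*It can be chosen to equal $F_0$ outside arbitrarily small neighborhoods of the $x_i$.*

**Proof.** It suffices to treat one point. Let $|\cdot|$ be a Euclidean norm. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $h=x-x_1$, put $\chi_\varepsilon(h)=\chi(\varepsilon\log(|h|/\varepsilon))$, with $\chi_\varepsilon(0)=1$. This function equals $1$ near $0$, vanishes for $|h|\ge\varepsilon$, and satisfies $|h|\,\|\chi_\varepsilon'(h)\|=O(\varepsilon)$. Define

$$F(x)=F_0(x)+\chi_\varepsilon(h)\Big[(A_1-F_0'(x_1))h+\tfrac12(H_1-F_0''(x_1))(h,h)\Big].$$

Uniformly for $|h|<\varepsilon$,

$$F'(x)=(1-\chi_\varepsilon)F_0'(x_1)+\chi_\varepsilon A_1+O(\varepsilon).$$

Therefore $\|F'(x)-I\|\le\lambda\omega_0(\|x_1\|)+O(\varepsilon)\le\omega_0(\|x\|)$ when $\varepsilon$ is small. □

**Theorem 2.** *Let $\theta\in\mathbb R$, let $r\in(0,D_0)$ satisfy $\omega_0(r)>0$, and let $0<\gamma<\mathcal E_0(r)$. There exist a finite-dimensional real normed space $X$, a map $F\in C^\infty(X,X)$ satisfying (C0) on $X$, and a point $s$ such that*

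$$\|s\|=r,\qquad\|\Phi(s)\|=\gamma r.$$

*If $r>R_0$, we may take $\gamma=1$ and arrange that $s$ has period two. If in addition $\omega_0>0$ on $(0,\infty)$, we may arrange that $\Phi'(s)=0$, so that the cycle is superattracting.*

*Consequently, neither $\mathcal E_0$ nor $R_0$ can be improved in Theorem 1(a).*

**Proof.** *Step 1: the parameters.* Fix an integer $d\ge1$. Fix $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le\omega_0$ on $[0,\infty)$ and $\psi(r)>0$. Since $\omega_0$ is non-decreasing, one-sided mollification provides such $\psi$ with $\psi(r)$ arbitrarily close to $mr$.

Let $Y$ be the $\ell_1$ space with basis vectors $f_w$ ($1\le|w|\le d$) and $g_w$ ($0\le|w|\le d$), where $|w|$ is the length of $w$. Symbols indexed by longer words denote zero. For $\lambda\in[0,1]$, put $\bar a=\lambda a$ and $\bar m=\lambda\psi(r)/r$, and define

$$p=\sum_{k=1}^d\bar a^kf_{\mathsf n^k}+\bar m\sum_{k=0}^d\bar a^kg_{\mathsf n^k},\qquad\bar b=\lambda\,\omega_0\Big(\frac{1+2\|p\|}3\,r\Big),$$
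$$z=-\bar m\,g_\emptyset-\sum_{1\le|w|\le d}c_w\bar a^{k(w)}\bar b^{j(w)}(f_w+\bar m\,g_w).$$

Take $\lambda=1$, and let $d\to\infty$ and $\psi(r)\to mr$. Then $\|p\|\to\nu_0$ and $\bar b\to b$, so $\|z\|\to\mathcal E_0(r)$ by Lemma 1. Choose $d$ and $\psi$ so that $\|z\|>\gamma$ at $\lambda=1$. Since $z=0$ at $\lambda=0$, some $\lambda\in(0,1)$ gives $\|z\|=\gamma$. Fix this $\lambda$. Put $\hat z=z/\gamma$, and choose $\ell\in Y^*$ with $\|\ell\|=\ell(\hat z)=1$.

*Step 2: the operators.* Give $X=Y\times Y$ the norm $\|y_1\|+\|y_2\|$, and let $\sigma(y_1,y_2)=(y_2,y_1)$. For a letter $\mathsf i\in\{\mathsf n,\mathsf q\}$, define $S_{\mathsf i}f_w=f_{\mathsf iw}$, $S_{\mathsf i}g_w=g_{\mathsf iw}$ and

$$T_{\mathsf i}(y_1,y_2)=\big(0,\ \ell(y_1)f_{\mathsf i}+S_{\mathsf i}y_2\big).$$

Then $\|T_{\mathsf i}\|\le1$, and every product of more than $d$ of these operators vanishes. Put

$$N=\bar aT_{\mathsf n},\qquad Q=\bar bT_{\mathsf q},\qquad s=(r\hat z,0),\qquad e=(0,r\bar m\,g_\emptyset).$$

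For every non-empty word $w$,

$$w(N,Q)(s+e)=r\bar a^{k(w)}\bar b^{j(w)}\,(0,\ f_w+\bar m\,g_w).$$

Suppose that $F(s)=s+e$ and $F'(s)=I-N$. Then

$$u=(r\hat z,\,rp),\qquad t=\big(\tfrac13r\hat z,\,-\tfrac23rp\big),\qquad\|Q\|\le\bar b=\lambda\omega_0(\|t\|).$$

If also $F'(t)=I+Q$, then (6) and Lemma 1 give

$$\Phi(s)=(0,rz)=\gamma\,\sigma s.\tag{9}$$

*Step 3: the equation.* Define

$$F_0(y_1,y_2)=\big(y_1+\lambda\psi(\ell(y_2))g_\emptyset,\ \ y_2+\lambda\psi(\ell(y_1))g_\emptyset\big).$$

This map commutes with $\sigma$. It satisfies $F_0(0)=0$, $F_0(s)=s+e$ and $\|F_0'(x)-I\|\le\lambda\omega_0(\|x\|)$.

The points $s,\sigma s,t,\sigma t$ are distinct. Indeed, $s$ has exactly one non-zero component and $t$ has two. Moreover, $t=\sigma t$ would make $z$ and $p$ proportional. But the ratio of the $f_{\mathsf n}$-coordinate to the $g_\emptyset$-coordinate is $\bar a/(4\bar m)$ for $z$ and $\bar a/\bar m$ for $p$.

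Use Lemma 3 to prescribe the derivatives

$$I-N,\qquad\sigma(I-N)\sigma,\qquad I+Q,\qquad\sigma(I+Q)\sigma$$

at $s,\sigma s,t,\sigma t$, respectively. If $\omega_0(\|t\|)=0$, then $Q=0$ and $F_0'(t)=F_0'(\sigma t)=I$, so the last two points need no modification.

The resulting $F$ satisfies (C0) and (9). By symmetry, $\Phi(\sigma s)=\gamma s$. If $r>R_0$, Lemma 2 allows $\gamma=1$, and $\{s,\sigma s\}$ is a 2-cycle.

*Step 4: superattraction.* Suppose that $\omega_0>0$ on $(0,\infty)$. By Lemma 3 we may also prescribe $F''(s)=0$ and $F''(t)=3(I-N)H$, for any symmetric bilinear map $H$. This does not change the orbit.

At $s$, the maps $x\mapsto u(x)$ and $x\mapsto t(x)$ then have derivatives $I$ and $I/3$. The derivative of $x\mapsto B(x)$ in the direction $h$ is $H(h,\cdot)$. With $A=\frac34I-cB$, it follows that

$$\Phi'(s)h=A\big(Bh+H(h,u)\big)-c\,H(h,Bu).$$

The operator $A$ is invertible because $B$ is nilpotent. The functional $\varphi(y_1,y_2)=\ell(y_1)/r$ satisfies $\varphi(u)=1$ and $\varphi(Bu)=0$. Choose

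$$\Lambda h=-Bh-c\,\varphi(h)A^{-1}B^2u,$$
$$H(h,h')=\varphi(h)\Lambda h'+\varphi(h')\Lambda h-\varphi(h)\varphi(h')\Lambda u.$$

Then $H(h,u)=\Lambda h$ and $H(h,Bu)=-\varphi(h)B^2u$. Hence $\Phi'(s)=0$, and $(\Phi\circ\Phi)'(s)=0$. □

Thus, when $\omega_0>0$ on $(0,\infty)$, every ball of radius larger than $R_0$ contains, for some smooth equation, an open set of starting points from which (2) fails to converge.

### 3.2. Strange Fixed Points and Cycles under a Lipschitz Condition

Let $\omega_0(y)=\omega(y)=Ly$. Let $R^*$ be the supremum of the radii $\rho$ with the following property: for all real Banach spaces and all $F$ satisfying (C0) and (C1) on $\mathcal B(0,\rho)$, the iteration (2) converges to $0$ from every point of that ball. Define $R^*_{\mathbb R}$ in the same way for $X_1=X_2=\mathbb R$. Then $R\le R^*\le R^*_{\mathbb R}$.

Put

$$\Pi(k)=1-\frac k2+\frac{\theta k^2}4,\qquad g_\theta(x)=1-(1+x)\Pi\big(2x(1+x)\big)=x^2\big[2+x-\theta(1+x)^3\big].$$

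We define $x^*$ in two ranges of $\theta$.

* For $\theta\le\frac14$, the zero of $\Pi$ of least modulus is $K_\theta=4/(1+\sqrt{1-4\theta})\le4$. Let $x^*\in(0,1]$ solve $2x(1+x)=K_\theta$. Then $g_\theta(x^*)=1$.
* For $\theta\ge2$, the function $-g_\theta$ is increasing on $[0,\infty)$ and $-g_\theta(\frac12)\ge\frac{17}{16}$. Let $x^*\in(0,\frac12)$ solve $g_\theta(x)=-1$.

In both cases put $\rho_\theta=2x^*/(1+2x^*)$.

**Theorem 3.** *Let $\omega_0(y)=\omega(y)=Ly$ with $L>0$.*

*(a) If $\theta\le\frac14$ or $\theta\ge2$, then $R^*_{\mathbb R}=\rho_\theta/L$.*

*(b) For every real $\theta$, we have $R\ge0.75R^*$. Moreover, $R\ge0.95R^*$ for $\theta\le0$, and $R\ge0.84R^*$ for $\theta\ge2$.*

**Proof.** By scaling, let $L=1$. For $f(s)=s-s^2/2$, direct substitution gives

$$\Phi(s)=s-\Pi(K)u,\qquad K=\tfrac12\big((1-s)^{-2}-1\big).\tag{10}$$

For $s=r\in(0,1)$ and $x=r/(2(1-r))$, this reads $\Phi(r)=g_\theta(x)r$, and $t=(1-2x)r/3$.

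(a) If $\theta\le\frac14$, then $\rho_\theta$ is a strange fixed point of $\Phi$. If $\theta\ge2$, then $\Phi(\rho_\theta)=-\rho_\theta$ and $t>0$. The odd function $s-s|s|/2$ therefore has the 2-cycle $\pm\rho_\theta$. In both cases $R^*_{\mathbb R}\le\rho_\theta$.

For the converse, let $f$ be any admissible function. It suffices to prove that $|\Phi(s)|<|s|$ for $0<|s|<\rho_\theta$, since continuity and compactness then give convergence. By reflection, assume that $s=r>0$. Put

$$x=\frac r{2(1-r)}<x^*,\qquad\tilde x=\frac r{2f'(r)}\le x,\qquad\lambda=\frac{\tilde x}x=\frac{1-r}{f'(r)},\qquad k=\tfrac32B.$$

The Lipschitz condition gives

$$|v|\le\tilde xr,\qquad0<u\le(1+\tilde x)r,\qquad|k|\le u/f'(r)\le2\tilde x(1+\tilde x).$$

Since $\Phi(r)=r-\Pi(k)u$, we must show that $0<\Pi(k)u<2r$. Positivity holds because $|k|<K_\theta$ when $\theta\le\frac14$, and because $\Pi$ has no real zero when $\theta\ge2$.

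For the upper bound, write $\theta_+=\max\{\theta,0\}$. When $\theta\ge2$, the inequality $g_\theta(x)>-1$ means

$$\theta x^2(1+x)^3<1+2x^2+x^3,\qquad\text{and in particular}\quad\theta x^2<1.\tag{11}$$

Note also that $k<0$ implies $f'(r)>f'(t)\ge1-|t|$.

*Case 1: $k\ge0$.* If $\theta\le\frac14$, then $\Pi(k)\le1$ and $u<2r$. If $\theta\ge2$, convexity of $\Pi$ gives $\Pi(k)u/r\le\max\{1+x,\,1-g_\theta(x)\}<2$.

*Case 2: $k<0$ and $v>0$.* Here $u<r$ and $|k|<2\tilde x$, so

$$\Pi(k)u/r<1+\tilde x+\theta_+\tilde x^2.$$

By (5), $f'(r)>1-(1+2\tilde x)r/3$.

If $\theta\le\frac14$, then $r<\frac23$, and this inequality gives $\tilde x(7-4\tilde x)<3$. As $\tilde x<1$, we get $\tilde x<\frac34$. Hence $\tilde x+\tilde x^2/4<1$.

If $\theta\ge2$, then $\tilde x<\frac12$, so $f'(r)>1-\frac23r$ and $\lambda<1-\frac23\tilde x$. By (11),

$$\tilde x+\theta\tilde x^2<\tilde x+\big(1-\tfrac23\tilde x\big)^2<1.$$

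*Case 3: $k<0$ and $v\le0$.* Now $|t|\le r/3$, so $f'(r)>1-r/3$ and $\lambda<1-\frac43\tilde x$. Using (7) with $G=1/f'(r)$, we obtain

$$\frac{\Pi(k)u}r-1=-\frac{\Phi(r)}r\le\tfrac{25}{72}\tilde x+2\tilde x^2+\tilde x^3+\theta_+\tilde x^2(1+\tilde x)^3.$$

If $\theta\le\frac14$, then $\tilde x=\lambda x$ and $x<1$ give $\tilde x<\frac37$. The right side is then below $0.73$.

If $\theta\ge2$, then $x<\frac12$ gives $\tilde x<0.3$. By (11), the last term is less than $\lambda^2+2.5\tilde x^2$. The right side is therefore less than $1-2.3\tilde x+6.6\tilde x^2<1$. This proves (a).

(b) By Corollary 1, $R\ge r$ whenever $\Psi_\theta(x)\le1$ for $x=r/(2(1-r))$.

First let $\theta\le0$ or $\theta\ge2$. Take $r=\varrho\rho_\theta$ with $0<\varrho<1$. Then

$$\frac x{x^*}=\varrho-2(1-\varrho)x.$$

Since $|g_\theta(x)|/x^2$ is increasing, we have $|g_\theta(x)|\le(x/x^*)^2$.

If $\theta\le0$, then $x^*<0.62$ and $\Psi_\theta=g_\theta+\frac{25}{72}x$. For $\varrho=0.95$ we get $x<0.56$ and

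$$\Psi_\theta(x)\le(0.95-0.1x)^2+\tfrac{25}{72}x.$$

If $\theta\ge2$, then $x^*<\frac12$ and $\Psi_\theta=|g_\theta|+\frac1{72}(25x+169x^2+25x^3)$. For $\varrho=0.84$ we get $x<0.363$ and

$$\Psi_\theta(x)\le(0.84-0.32x)^2+\tfrac1{72}(25x+169x^2+25x^3).$$

Both majorants are convex. Both are below $1$ at $x=0$, and below $0.994$ at $x=0.56$ and $x=0.363$, respectively. Since $R^*\le\rho_\theta$, the claims for these ranges follow.

For $0<\theta\le\frac14$, we have $R^*\le\rho_\theta\le\frac23$. For $\frac14\le\theta\le2$, use (10) on $\mathbb C$, regarded as a real Banach space. If $\Pi(K)=0$, then $s=1-(1+2K)^{-1/2}$, with the principal root, is a strange fixed point. Here $\operatorname{Re}K=1/\theta$ and $|K|^2=4/\theta$. With $\varsigma=\sqrt{\theta/(\theta+20)}$, this gives

$$(R^*)^2\le|s|^2=1+\varsigma-\sqrt{2\varsigma+(1+9\varsigma^2)/5}.$$

The right side equals $\frac49$ at $\theta=\frac14$. It decreases in $\theta$, because $(1+1.8\varsigma)^2>0.2+2\varsigma+1.8\varsigma^2$.

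For fixed $x\ge0.39$, the value $\Psi_\theta(x)$ increases with $\theta\ge0$. Evaluation at the endpoints therefore gives the following bounds.

| Range of $\theta$ | $R^*\le$ | $x$ | $\Psi_\theta(x)\le$ | $R\ge$ |
|---|---|---|---|---|
| $(0,\frac12]$ | $2/3$ | 0.50 | 0.911 | 0.500 |
| $[\frac12,1]$ | 0.641 | 0.47 | 0.874 | 0.484 |
| $[1,\frac32]$ | 0.607 | 0.42 | 0.917 | 0.456 |
| $[\frac32,2]$ | 0.584 | 0.39 | 0.967 | 0.438 |

In each row, $R\ge\frac34R^*$. □

### 3.3. The Error Constant under a Hölder Condition

**Proposition 2.** *Let $\theta\in\mathbb R$ and $\omega_0(y)=\omega(y)=Ly^p$, with $L>0$ and $0<p\le1$. As $r\to0$, the supremum of $\|\Phi(s)\|$ over all $F$ satisfying (C0) and (C1), and all $\|s\|=r$, is*

$$(\kappa_p+o(1))Lr^{1+p},\qquad\kappa_p=\frac{3^{1+p}+4^{1+p}+5^{1+p}}{(1+p)\,12^{1+p}}.$$

*The same holds if only scalar equations are allowed. Also, $\mathcal E(r)=(\kappa_p+o(1))Lr^p$.*

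**Proof.** We have $\Gamma=\kappa_pLr^p$, $\nu=O(r^p)$, $\beta=O(r^p)$ and $\delta=O(r^{p+p^2})$. Hence $\mathcal E\le\Gamma+o(r^p)$. By (7), $\Phi(s)=\xi+o(r^{1+p})$, uniformly in $F$.

For the lower bound, take $f(0)=0$ and $f'=1+g-g(0)$, where

$$g(y)=\min\Big\{\omega\big(|y-\tfrac r3|\big),\ \ \omega\big(\tfrac{5r}{12}\big)-\omega\big(\tfrac r4\big)+\omega(|y-r|)\Big\}.$$

Since $\omega$ is subadditive, $f$ satisfies (C0) and (C1). The first entry is the minimum on $[0,\frac34r]$, and the second is the minimum on $[\frac34r,r]$. At $s=r$, this gives $\xi=-\Gamma r$. □

For $p=1$ the sharp constant is $\kappa_1=25/144$. The corresponding constant in $J_2$ is $\frac12+\frac34V(0)(1+V(0)/3)\ge\frac32$, which is more than eight times as large.

## 4. Numerical Examples

We use the four parameters $\theta=-0.5,\,0,\,0.2,\,2$ considered in [1]. For these values, $x_\theta$ exceeds $0.458$, $0.560$, $0.541$ and $0.395$, respectively. The radii $R_S$ were recomputed from $J_1$ and $J_2$. We round $R_S$ and $\rho_\theta$ up, and $R_0$ and $R$ down.

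**Example 1.** Let $\omega_0(y)=\omega(y)=Ly$. Table 1 lists the radii multiplied by $L$. It covers Examples 1 and 3 of [1], where the reported constants are $L=0.269812$ and $L=96.662907$, with $V=2$.

**Table 1.** Radii for equal Lipschitz constants.

| $\theta$ | $R_S$, $V=2$ | $R_S$, $V=1+\omega_0$ | $R_0$ (only (C0)) | $R\ge$ | $\rho_\theta$ (exact on $\mathbb R$) |
|---|---|---|---|---|---|
| −0.5 | 0.180 | 0.260 | 0.297 | 0.478 | 0.496 |
| 0 | 0.195 | 0.282 | 0.335 | 0.528 | 0.553 |
| 0.2 | 0.189 | 0.272 | 0.350 | 0.519 | 0.609 |
| 2 | 0.154 | 0.224 | 0.286 | 0.441 | 0.496 |

The radius $R$ is more than $2.6$ times the earlier radius with $V=2$. It is more than $1.8$ times the earlier radius with the better choice $V=1+\omega_0$. In every row, $R_0$ already exceeds both earlier radii, although it uses neither (C1) nor (C2). The last column is an upper bound for any radius valid under these Lipschitz conditions.

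**Example 2.** For the Hammerstein equation in Example 2 of [1], the reported data are $\omega_0(y)=7.5y$, $\omega(y)=15y$ and $V=2$. Theorem 1 and Corollary 1 give Table 2.

**Table 2.** Radii for the Hammerstein equation.

| $\theta$ | $R_S$ | $R_0$ | $R\ge$ |
|---|---|---|---|
| −0.5 | 0.0143 | 0.0396 | 0.0418 |
| 0 | 0.0159 | 0.0446 | 0.0478 |
| 0.2 | 0.0152 | 0.0466 | 0.0468 |
| 2 | 0.0119 | 0.0381 | 0.0381 |

The guaranteed radius is about three times the earlier one, and most of the gain is obtained from (C0) alone.
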